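\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Br}{Br}

\begin{document}
\title{Randomised Wasserstein Barycenters in the Plane:\\ Exact Error and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heinemann, Munk and Zemel approximate the Wasserstein barycenter of $N$ measures by drawing $S$ points from each, solving the small problem, and averaging $R$ independent solutions. We determine the exact asymptotic error of this method in the plane. For densities bounded above and below, the excess Fr\'echet value is asymptotic to $K\log S/(4\pi RS)$, with an explicit constant $K$. No smoothness is assumed of the densities, the barycenter or the transport maps. A local minimax lower bound with the same constant holds for every procedure that uses as many samples. The error law persists for images with $M\ge S$ pixels, and for barycenters restricted to be uniform on $S$ points. The proof also extends the random matching formula of Ambrosio, Stra and Trevisan to any number of distinct marginals.
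\end{abstract}

\section{Introduction}
The Wasserstein barycenter of Agueh and Carlier \cite{AC} averages images by moving their mass. It is expensive to compute at high resolution. Building on Sommerfeld et al.\ \cite{SSZM}, Heinemann et al.\ \cite{HMZ} therefore proposed to solve it on small random samples and to average the results. For planar images with $M$ pixels they bound the expected error by a multiple of $S^{-1/2}\log M$, whatever the number $R$ of repeats.

Their simulations show more than this bound explains. The error decays roughly like $1/S$. The average of the runs is better than the best run. Restricting to uniform weights appears to cost nothing. They ask for improved bounds when $S$ is small relative to $M$, and they raise the questions of how to choose $R$ and how to combine the runs. This paper gives asymptotically exact answers in the plane.

\subsection{The Resampled Barycenter Problem}
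We make the following assumption throughout.
\begin{itemize}
\item[(A)] For $i=1,\dots,N$, the probability measure $\mu_i$ has a measurable density $f_i$ with $\Lambda^{-1}\le f_i\le\Lambda$ on $\Omega_i$ and $f_i=0$ elsewhere. Here $\Omega_i=\Theta_i((0,1)^2)$ for a bi-Lipschitz map $\Theta_i:[0,1]^2\to\R^2$.
\end{itemize}
The domains may differ and need not be convex. Let $\Y$ be a closed disc containing their closures in its interior. The \textbf{barycenter} $\mu^*$ minimises the Fr\'echet functional
\[
F(\nu)=\frac1N\sum_{i=1}^NW_2^2(\mu_i,\nu).
\]
For $r=1,\dots,R$, let $\mu_i^r$ be the empirical measure of $S$ draws from $\mu_i$, all draws being independent. Let $F_r$ be the Fr\'echet functional of $\mu_1^r,\dots,\mu_N^r$. Put
\[
h^2=\frac{\log S}{4\pi S}.
\]
We call a random $\nu_r\in\mathcal P(\Y)$ \textbf{admissible} if $\E[F_r(\nu_r)-\min F_r]=o(h^2)$. The output of any exact solver is admissible. The estimator of \cite[Algorithm 1]{HMZ} is
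\[
\widehat\mu_{S,R}=\frac1R\sum_{r=1}^R\nu_r.
\]
All limits are taken as $S\to\infty$ with $N$ and $R$ fixed.

\subsection{Known Guarantees}
Carlier et al.\ \cite{CDM} prove H\"older stability of barycenters, which yields polynomial sampling rates with small exponents. Li et al.\ \cite{LZC} obtain the planar rate $(\log S)^2/S$ in $W_2^2$ for a smoothed estimator, assuming strongly convex potentials. Manole et al.\ \cite{MBNW} use similar curvature assumptions for two marginals. For barycenters these assumptions concern the unknown solution, and they are hard to verify: even the midpoint of two measures with convex supports can have nonconvex support (Santambrogio and Wang \cite{SW}). Averages over repeated samples have been studied for two-marginal plans by Bo\"it\'e et al.\ \cite{BDN}, and Jeon \cite{Jeon} gives sharp asymptotics in the semidiscrete case.

\medskip
\textbf{Random Matching.} The closest results concern samples from a single law. Ajtai et al.\ \cite{AKT} found the order $\log S/S$ of the squared matching distance. Caracciolo et al.\ \cite{CLPS} predicted its constant by linearising the Monge--Amp\`ere equation, and Ambrosio et al.\ \cite{AST} proved the prediction. Ambrosio et al.\ \cite{AGT} extended it to H\"older densities on connected Lipschitz domains. For recent developments see Armegioiu et al.\ \cite{AGGT} and Feng and Mordant \cite{FM}. In that setting the limiting transport map is the identity. Ours is an unknown monotone map, which may be discontinuous.

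\subsection{Our Approach}
By \cite[Proposition 3.8, Theorem 5.1]{AC}, the barycenter is unique and has a bounded density $\rho$. Moreover, there are convex $\phi_i:\R^2\to\R$ such that $T_i=\nabla\phi_i$ pushes $\mu^*$ to $\mu_i$ and
\begin{equation}\label{q}
q(y):=\tfrac12|y|^2-\frac1N\sum_i\phi_i(y)\ge0,\qquad q=0\quad\mu^*\text{-a.e.}
\end{equation}
Let $A_i(y)$ be the Alexandrov Hessian of $\phi_i$, which is positive definite $\mu^*$-a.e. For a unit vector $\theta$ set
\[
b_i(y,\theta)=\frac1{\theta\cdot A_i(y)^{-1}\theta},\qquad \bar b=\frac1N\sum_ib_i,\qquad w_i=\frac{b_i}{N\bar b},\qquad |w|^2=\sum_iw_i^2.
\]
With $\av{\cdot}$ denoting the average over $\theta$, define
\begin{equation}\label{K}
K=\int_{\{\rho>0\}}\av{\bar b\,|w|^2}dy,\qquad K'=\int_{\{\rho>0\}}\av{\bar b\,(1-|w|^2)}dy.
\end{equation}
Our main result, Theorem \ref{main}, gives
\begin{equation}\label{law}
\E\big[F(\widehat\mu_{S,R})-F(\mu^*)\big]\sim\frac{K}{4\pi}\,\frac{\log S}{RS}.
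\end{equation}
Theorem \ref{minimax} shows that no procedure based on $RS$ samples per measure achieves a smaller constant uniformly over a neighbourhood of the data measures.

Formula \eqref{K} has a simple interpretation. At a frequency with direction $\theta$, the barycenter averages the $N$ sampling noises with weights $w_i$. Each dyadic scale between $S^{-1/2}$ and $1$ contributes equally to the error.

From \cite{AST} we take the plan of smoothing the samples, bounding from above by a flow and bounding from below by duality. Three further steps are needed. First, the Hessians of the potentials are only measures, and under isotropic displacements their singular parts contribute at the order of \eqref{law}. We remove this contribution by anisotropic displacements. Secondly, $\nu_r$ optimises $F_r$ but is evaluated in $F$. We use the small duality gap to locate its mass, and then transport the $R$ runs jointly so that their errors cancel. Thirdly, a Dirichlet prior turns the same dual construction into the lower bound.

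\subsection{Outline}
Section \ref{sec:ot} provides the dual potentials and the couplings. Section \ref{sec:bary} proves the two main theorems. Section \ref{sec:comp} treats pixel images, uniform weights and the choice of $R$. The lemmas are proved in the Appendix.

\section{Randomised Optimal Transport without Regularity}\label{sec:ot}
We write $\sigma(g)=\int g\,d\sigma$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ depend only on the data in (A), on $\Y$ and on $R$. Constants $L$ may also depend on auxiliary choices made before $S\to\infty$. Couplings of random measures are understood conditionally on the samples.

\subsection{Reduced Costs}
Define the convex Lipschitz function $\psi_i(x)=\max_{y\in\Y}\{x\cdot y-\phi_i(y)\}$, its gradient $U_i$, and
\[
D_i(y,x)=q(y)+\phi_i(y)+\psi_i(x)-x\cdot y\ \ge0,\qquad y\in\Y,\ x\in\R^2 .
\]
For $\sigma=(\sigma_1,\dots,\sigma_N)$ let $\B(\nu;\sigma)=N^{-1}\sum_i\min_{\pi\in\Pi(\nu,\sigma_i)}\pi(D_i)$. Expanding squares gives
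\begin{equation}\label{red}
\frac1N\sum_iW_2^2(\sigma_i,\nu)=2\B(\nu;\sigma)+\frac1N\sum_i\sigma_i(|x|^2-2\psi_i).
\end{equation}
Write $\mu=(\mu_i)_i$ and $\mu^r=(\mu_i^r)_i$. As $\B(\mu^*;\mu)=0$, we have $F(\nu)-F(\mu^*)=2\B(\nu;\mu)$.

By Alexandrov's theorem and McCann \cite[Theorems 4.4 and A.1]{McC}, the following holds for $\mu^*$-a.e.\ $z$ and all $i$, with $x=T_iz\in\Omega_i$. We have $U_ix=z$. The maps $T_i$ and $U_i$ are differentiable at $z$ and $x$, with derivatives $A_i$ and $A_i^{-1}$. Also $\rho(z)=f_i(x)\det A_i>0$. Finally, $q$ vanishes to second order at $z$, because almost every $z$ is a density point of $\{q=0\}$; hence $\sum_iT_iz=Nz$ and $\sum_iA_i=NI$. We call such $z$ \emph{regular}. At a regular point, with $|e|_i^2=e\cdot A_i(z)^{-1}e$,
\begin{equation}\label{taylor}
D_i(z+a,x+e)=\tfrac12|e-A_ia|_i^2+o(|a|^2+|e|^2).
\end{equation}

Put $\Br_i(x,x')=\psi_i(x')-\psi_i(x)-U_i(x)\cdot(x'-x)$ and $\beta_i(x,s)=\sup_{|x'-x|\le s}\Br_i(x,x')$. Then
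\begin{equation}\label{osc}
\beta_i(x,s)\le C\,\Delta\psi_i(B(x,2s)),\qquad\text{so that}\qquad\mu_i(\beta_i(\cdot,s))\le Cs^2\quad(s\le1).
\end{equation}
Indeed, Poincar\'e's inequality, applied twice, bounds the mean distance of $\psi_i$ from an affine function on $B(x,2s)$. Convexity turns this into a bound on the supremum over $B(x,s)$ and on the slope at $x$. The first constant in \eqref{osc} is absolute. Integrated bounds of this kind also replace regularity in Carlier et al.\ \cite{CDM2}.

The function $D_i(y,\cdot)$ is nonnegative and differs from $\psi_i$ by an affine function of slope $-y$. Therefore, for $s,t>0$, $x''=x-t(x'-x)$ and any $x_0$ at which $U_i$ is defined,
\begin{align}
D_i(y,x)&\ge s|y-U_ix|-\beta_i(x,s),\label{coer}\\
D_i(y,x')&\le(1+1/t)\big[D_i(y,x)+\max\{\Br_i(x_0,x'),\Br_i(x_0,x'')\}\big].\label{move}
\end{align}
For \eqref{coer}, evaluate $D_i(y,\cdot)$ at distance $s$ from $x$ in the direction $y-U_ix$. For \eqref{move}, use $(1+t)x=tx'+x''$. If $x=T_iz$ with $z$ regular, then $\beta_i(x,s)=O(s^2)$, and \eqref{coer} gives
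\begin{equation}\label{quad}
D_i(y,x)\ge c_z|y-z|^2\quad\text{for all }y\in\Y,\text{ with }c_z>0.
\end{equation}

Fix $\varepsilon\in(0,1)$. By Lusin's theorem there is a compact set $E$ of regular points with $\mu^*(E)\ge1-\varepsilon$, on which $\rho$, $T_i$ and $A_i$ are continuous. We choose it so that $E_i=T_i(E)$ avoids a Lebesgue null set carrying the singular part of the measure $\nabla^2\psi_i$. On $E_i$ this measure then has a bounded density. Let $K_E,K_E'$ be the integrals \eqref{K} restricted to $E$. Since $b_i\le\theta\cdot A_i\theta$, we have $\bar b\le1$. Hence $K_E\to K$ and $K'_E\to K'$ as $\varepsilon\to0$.

\subsection{Random Potentials}
For a smooth even function $m$ on the unit circle $\mathbb S$, let
\[
\Gamma_m(y)=-\frac1{2\pi}\av{m(\theta)\log|y\cdot\theta|}.
\]
This equals $-\av m\log|y|/2\pi$ plus a smooth function homogeneous of degree zero. Its gradient has Fourier transform $\mathrm i\zeta\,m(\zeta/|\zeta|)/|\zeta|^2$, and
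\begin{equation}\label{planch}
\int_{\mathbb S}|\nabla\Gamma_m|_i^2=\frac1{2\pi}\av{m^2/b_i}.
\end{equation}
These facts follow by expanding in circular harmonics, since the Fourier transform multiplies $e^{\mathrm in\arg y}/|y|$ by $2\pi(-\mathrm i)^{|n|}$.

Let $1/\ell=\lfloor\sqrt S/\log^2S\rfloor$, and let $\eta_\ell$ be a radial mollifier of radius $\ell$. The noises $\xi_{jr}=(U_j)_\#\mu_j^r-\mu^*$ are independent centred empirical measures of $\mu^*$. A \emph{multiplier} is a family $m=(m_{jr}(z,\theta))$ of even functions of $\theta$ that depend continuously, in $C^\infty(\mathbb S)$, on $z\in E$. We set $|m|^2=\sum_{j,r}m_{jr}^2$ and
\begin{equation}\label{pot}
u[m](y)=\sum_{j,r}\int_E\frac{(\Gamma_{m_{jr}(z,\cdot)}*\eta_\ell)(y-z)}{\rho(z)}\,d\xi_{jr}(z)+\text{const},\qquad\mu^*(u[m])=0 .
\end{equation}
For a given index $i$, define
\[
u^c(x)=\min_{y\in\Y}\{u(y)+D_i(y,x)\},\qquad d_u(x)=u(U_ix)-u^c(x).
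\]
Note that $d_u\ge0$ holds $\mu_i$-a.e.

\begin{lemma}\label{dual}
Let $u=u[m]$ and fix $i,r$. Let $X$ be either independent of the samples with law $\mu_i$, or drawn from $\mu_i^r$. Put $Z=U_iX$.
\begin{enumerate}
\item[(a)] We have $\nabla u(Z)=O_P(h)$, $\osc_{B(Z,\ell)}\nabla u=o_P(h)$, and
\[
h^{-2}\,\E\big[|\nabla u(Z)|_i^2\,1_E(Z)\big]\to\int_E\av{|m|^2/b_i}dy.
\]
\item[(b)] The variables $d_u(X)/h^2$ are uniformly integrable, and
\[
d_u(X)=\tfrac12|\nabla u(Z)|_i^2\,1_E(Z)+o_P(h^2).
\]
\item[(c)] In $L^1$,
\[
\frac{\mu_i(u^c)}{h^2}\to-\int_E\av{\frac{|m|^2}{2b_i}}dy,\qquad\frac{\mu_i^r(u^c)}{h^2}\to\int_E\av{m_{ir}-\frac{|m|^2}{2b_i}}dy.
\]
\end{enumerate}
\end{lemma}

We shall use the potentials with the following multipliers $m_{jr'}$:
\begin{equation}\label{mult}
u_i^r:\ \delta_{rr'}\,b_i(\delta_{ij}-w_j),\qquad u_0^r:\ \delta_{rr'}\,w_j,\qquad v_i:\ b_iw_j/R .
\end{equation}
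By linearity, $\sum_{i=1}^Nu_i^r=0$ identically.

\subsection{Random Couplings}
Garc\'ia Trillos and Slep\v cev \cite[Theorem 1.2]{GTS} show that two densities of equal mass on the unit square, both between $1/C$ and $C$, satisfy $W_\infty(f,g)\le C'\|f-g\|_\infty$. We use this as follows. Let $\sigma$ have such a density on a square, and let $\lambda$ have the same mass. Take nested grids of sides $\ell_0<\dots<\ell_n$, the last being the square itself. If $|\lambda(Q)/\sigma(Q)-1|\le\epsilon_k\le1/2$ for all $Q$ in grid $k$, then
\begin{equation}\label{chain}
W_\infty(\lambda,\sigma)\le C\Big(\ell_0+\sum_{k<n}\ell_{k+1}\epsilon_k\Big).
\end{equation}
This follows by interpolating through the measures $\sum_Q\lambda(Q)\sigma(\cdot\,|Q)$, one for each grid.

The \emph{cells} of $\Omega_i$ are the images under $\Theta_i$ of the grid squares of side $\ell$. Define
\[
\sigma_i^r=\sum_{\text{cells }Q}\mu_i^r(Q)\,\mu_i(\cdot\,|Q),\qquad
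\omega_0(x)=\frac{\log^{1/4}S}{\sqrt S}+\max_{Q\cap B(x,2\ell)\neq\emptyset}W_\infty(\mu_i^r|_Q,\sigma_i^r|_Q).
\]
Except with probability $O(S^{-2})$, a cell receives $n\asymp\log^4S$ points. Given $n$, apply \eqref{chain} and Bernstein's inequality to dyadic grids, down to about $\log^2n$ points per square. This bounds the distance in that cell by $C\ell n^{-1/2}\log^{3/2}n$ with probability $1-n^{-2}$. The distance never exceeds $C\ell$. Thus
\begin{equation}\label{om0}
\omega_0\le C\ell,\qquad\sup_x\|\omega_0(x)\|_4=o(h).
\end{equation}

\begin{lemma}\label{primal}
Fix $i$. On an event of probability $1-O(S^{-2})$ we have $d\sigma_i^r/d\mu_i=1+o(1)$ uniformly, and there are couplings $(\tilde X,X')$ in $\overline\Omega_i$ of the following two kinds. Write $e=X'-\tilde X$, $\tilde Z=U_i\tilde X$ and $\omega_0=\omega_0(\tilde X)$.
\begin{enumerate}
\item[(a)] $\tilde X\sim\mu_i$, $X'\sim\sigma_i^r$, and $e=(\nabla u_i^r+A_i\nabla u_0^r)(\tilde Z)+o_P(h)$ on $\{\tilde Z\in E\}$.
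\item[(b)] $\tilde X\sim\sigma_i^r$, $X'\sim\lambda_i^r$, where $R^{-1}\sum_r\lambda_i^r=\mu_i$, and $e=-(\nabla u_i^r+\nabla v_i)(\tilde Z)+o_P(h)$ on $\{\tilde Z\in E\}$.
\end{enumerate}
In both cases $|e|\le\ell$. For all $x\in\overline\Omega_i$ within $2\omega_0$ of the segment $[\tilde X-e,\tilde X+e]$ we have $\Br_i(\tilde X,x)\le\beta'+\beta''$. Here $\beta',\beta''\ge0$, the variables $\beta'/h^2$ are uniformly integrable, and
\[
\beta'\,1\{\tilde Z\notin E\}=o_P(h^2),\qquad\limsup h^{-2}\E\beta''\le C\sqrt\varepsilon.
\]
Finally, for $t\in(0,1)$,
\begin{equation}\label{bdry}
\limsup h^{-2}\,\E\big[(|e|+\omega_0)\,1\{\dist(\tilde X,\partial\Omega_i)\le t|e|+2\omega_0\}\big]\le Ct .
\end{equation}
\end{lemma}

All costs below are bounded, so the exceptional event contributes $o(h^2)$. We leave it out of the notation.

\section{Empirical Wasserstein Barycenter}\label{sec:bary}
\begin{theorem}\label{main}
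Assume (A), and let $\nu_1,\dots,\nu_R$ be admissible. Then
\[
\frac{4\pi S}{\log S}\big(F(\widehat\mu_{S,R})-F(\mu^*)\big)\to\frac KR\quad\text{in }L^1,
\qquad
\frac{4\pi S}{\log S}\big(\E\min F_1-F(\mu^*)\big)\to K'.
\]
\end{theorem}

\begin{remark}
We have $0<K\le K+K'\le|\{\rho>0\}|$. For images on the unit square, $K\le1$ regardless of $N$ and of the intensities. If the $\mu_i$ are translates of one measure, then $A_i=I$ and $K=|\Omega_1|/N$.
\end{remark}

\begin{remark}
Let $N=2$ and let $T$ be the optimal map from $\mu_1$ to $\mu_2$. Here $\min F=W_2^2(\mu_1,\mu_2)/4$ and $A_1^{-1}+A_2^{-1}=2A_1^{-1}A_2^{-1}$. Since $\av{1/(\theta\cdot H\theta)}=(\det H)^{-1/2}$, the second limit becomes
\[
\E W_2^2(\mu_1^1,\mu_2^1)-W_2^2(\mu_1,\mu_2)\sim\frac{\log S}{2\pi S}\int_{\Omega_1}\sqrt{\frac{f_1(x)}{f_2(Tx)}}\,dx ,
\]
even if $T$ is discontinuous. For $\mu_1=\mu_2$ this is the formula of \cite{AST,AGT}.
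\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $G_r=\B(\nu_r;\mu^r)$.

\textbf{Step 1: the empirical optimum.} Draw $Y_0\sim\mu^*$ independently of the samples. Glue the couplings of Lemma \ref{primal}(a) along $\tilde X_i=T_iY_0$. For a tuple $x=(x_i)$ with mean $\bar x$, put
\[
c(x)=\frac1N\sum_iD_i(\bar x,x_i)=\min_{y\in\Y}\frac1N\sum_iD_i(y,x_i).
\]
Let $\Phi$ be the supremum of $c(x)$ over $x_i\in\overline\Omega_i$ with $|x_i-X_i'|\le\omega_0(\tilde X_i)$. Each $X_i'$ can be coupled to $\mu_i^r$ within this distance, so $\min_\nu\B(\nu;\mu^r)\le\E[\Phi\,|\,\text{samples}]$.

Taking $y=Y_0$ gives $\Phi\le N^{-1}\sum_i(\beta_i'+\beta_i'')$. On $\{Y_0\in E\}$ we have $\bar x-Y_0=\nabla u_0^r(Y_0)+o_P(h)$, because $\sum_iu_i^r=0$ and $\sum_iA_i=NI$. On that event \eqref{taylor} gives $\Phi=(2N)^{-1}\sum_i|\nabla u_i^r(Y_0)|_i^2+o_P(h^2)$. Hence
\[
h^{-2}\Big(\Phi-\frac1N\sum_i\beta_i''-\frac{1_E(Y_0)}{2N}\sum_i|\nabla u_i^r(Y_0)|_i^2\Big)_+
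\]
is uniformly integrable and tends to zero in probability. We have $N^{-1}\sum_ib_i(1-2w_i+|w|^2)=\bar b(1-|w|^2)$, so Lemma \ref{dual}(a) yields
\begin{equation}\label{Phi}
\limsup h^{-2}\E\Phi\le K_E'/2+C\sqrt\varepsilon .
\end{equation}
In the other direction, $\sum_iu_i^r=0$ and Lemma \ref{dual}(c) give
\begin{equation}\label{weak}
h^{-2}G_r\ge\frac1{Nh^2}\sum_i\mu_i^r\big((u_i^r)^c\big)\to K_E'/2\quad\text{in }L^1 .
\end{equation}
Let $\varepsilon\to0$. Nonnegative variables converge in $L^1$ to a constant if it bounds them asymptotically from below in probability and from above in mean. By admissibility, therefore, $G_r/h^2\to K'/2$ in $L^1$. Taking expectations in \eqref{red} proves the second assertion.

\textbf{Step 2: upper bound.} Fix $i,r$ and write $u=u_i^r$. Let $(Y,X)$ be an optimal coupling of $\nu_r$ and $\mu_i^r$, and let $Z=U_iX$. Couple $X$ to $\tilde X\sim\sigma_i^r$ within distance $\omega_0(\tilde X)$. Then couple $\tilde X$ to $X'$ by Lemma \ref{primal}(b). Averaged over $r$, the laws of $(Y,X')$ form a coupling of $\widehat\mu_{S,R}$ and $\mu_i$. It thus suffices to bound $\E D_i(Y,X')$.

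Consider the duality gap
\[
\Xi=D_i(Y,X)+u(Y)-u^c(X)\ge0 .
\]
By Step 1 and \eqref{weak}, $\limsup h^{-2}\E\Xi\le N(K'-K_E')/2$. Since $2(u(Z)-u(Y))\le D_i(Y,X)+d_{2u}(X)$ and $u^c(X)\le u(Z)$, we also have $D_i(Y,X)\le2\Xi+d_{2u}(X)$.

Fix $t\in(0,1)$. The point $X-t(X'-X)$ is within $2\omega_0$ of $\tilde X-te$. If it lies in $\overline\Omega_i$ we apply \eqref{move} with $x_0=\tilde X$. Otherwise we use that $D_i(Y,\cdot)$ is Lipschitz. This gives
\begin{equation}\label{dom}
D_i(Y,X')\le(1+1/t)\big(2\Xi+d_{2u}(X)+\beta'+\beta''\big)+C\Upsilon,
\end{equation}
where $\Upsilon$ is the variable inside the expectation in \eqref{bdry}. The term $(d_{2u}(X)+\beta')/h^2$ is uniformly integrable.

We next identify the limit in probability. The points $X$ and $\tilde X$ have bounded unconditional densities and are $o_P(h)$ apart. As $E_i$ is compact, the events $\{Z\in E\}$ and $\{\tilde Z\in E\}$ agree up to probability $o(1)$. In particular $d_{2u}(X)+\beta'=o_P(h^2)$ on $\{Z\notin E\}$. The unconditional law of $X$ is $\mu_i$ for every $S$. Differentiability of $U_i$ thus gives $\tilde Z-Z=o_P(h)$, and \eqref{quad} gives $Y-Z=O_P(h)$. Put $a=A_i(Z)(Y-Z)+\nabla u(Z)$. On $\{Z\in E\}$, \eqref{taylor} and Lemmas \ref{dual} and \ref{primal} yield
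\[
\Xi=\tfrac12|a|_i^2+o_P(h^2),\qquad D_i(Y,X')=\tfrac12|a+\nabla v_i(Z)|_i^2+o_P(h^2).
\]
On this event, therefore,
\[
D_i(Y,X')\le\tfrac{1+t}2|\nabla v_i(Z)|_i^2+(1+1/t)\Xi+o_P(h^2).
\]
Combining this with \eqref{dom}, as in Step 1, gives
\[
\limsup h^{-2}\E D_i(Y,X')\le\frac{1+t}{2R}\int_E\av{b_i|w|^2}dy+\frac Ct\big(K'-K_E'+\sqrt\varepsilon\big)+Ct .
\]
Average over $i$ and $r$, let $\varepsilon\to0$, and then let $t\to0$. We obtain
\[
\limsup h^{-2}\,\E\B(\widehat\mu_{S,R};\mu)\le K/(2R).
\]

\textbf{Step 3: lower bound.} Let $v=N^{-1}\sum_iv_i$ and $t\in(0,1)$. We test $G_r$ with the potentials $u_i^r+tv_i$. By Lemma \ref{dual}(c) and \eqref{mult},
\[
G_r+t\,\nu_r(v)\ge\frac1N\sum_i\mu_i^r\big((u_i^r+tv_i)^c\big)=h^2\Big[\frac{K_E'}2+\Big(t-\frac{t^2}2\Big)\frac{K_E}R+o_P(1)\Big].
\]
By Step 1 this is a lower bound for $\nu_r(v)$. Testing $\B(\widehat\mu_{S,R};\mu)$ with the potentials $-v_i$ now gives
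\[
\B(\widehat\mu_{S,R};\mu)\ge\widehat\mu_{S,R}(v)+\frac1N\sum_i\mu_i\big((-v_i)^c\big)\ge h^2\Big[\frac{(1-t)K_E}{2R}-\frac{K'-K_E'}{2t}+o_P(1)\Big].
\]
Let $\varepsilon\to0$ and then $t\to0$. Together with Step 2, this proves convergence in $L^1$.
\end{proof}

We now ask whether the samples could be put to better use. Let $\mathcal U_\delta$ be the set of tuples $\sigma$ of probability measures with $(1-\delta)\mu_i\le\sigma_i\le(1+\delta)\mu_i$. Let $F_\sigma$ be the Fr\'echet functional of $\sigma$.

\begin{theorem}\label{minimax}
Assume (A). For every $\delta>0$,
\[
\liminf_{S\to\infty}\frac{4\pi S}{\log S}\,\inf_{\widehat\nu}\,\sup_{\sigma\in\mathcal U_\delta}\E_\sigma\big[F_\sigma(\widehat\nu)-\min F_\sigma\big]\ge K,
\]
where $\widehat\nu$ ranges over all estimators based on $S$ independent draws from each $\sigma_i$.
\end{theorem}

As in Pinsker's work on sharp minimax constants \cite{Pin}, we bound a Bayes risk. Fix $a>0$. Independently for each $i$, let $(\pi_Q)$ be Dirichlet distributed over the cells, with parameters $aS\mu_i(Q)$. Put $\sigma_i=\sum_Q\pi_Q\,\mu_i(\cdot\,|Q)$. Split $\xi_i=(U_i)_\#\sigma_i-\mu^*$ into
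\[
\xi_{i1}=\E[\xi_i\,|\,\text{data}],\qquad\xi_{i2}=\xi_i-\xi_{i1},
\]
and use these noises in \eqref{pot}. Set $\gamma_1=1/(a(1+a))$ and $\gamma_2=1/(1+a)$.

\begin{lemma}\label{bayes}
We have $\sigma\in\mathcal U_\delta$ with probability $1-O(S^{-2})$. Moreover, for $u=u[m]$,
\begin{align*}
\liminf h^{-2}\,\E\sigma_i(u^c)&\ge\sum_{r=1}^2\gamma_r\int_E\Big\langle m_{ir}-\frac1{2b_i}\sum_jm_{jr}^2\Big\rangle dy,\\
\limsup h^{-2}\,\E\min_\nu\B(\nu;\sigma)&\le(\gamma_1+\gamma_2)K'/2 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{minimax}]
Projecting $\widehat\nu$ onto $\Y$ can only decrease the loss, and it makes the loss bounded. The supremum is then at least the Bayes risk minus $O(S^{-2})$.

Let $u_i$ have the multiplier $m_{j1}=b_i(\delta_{ij}-w_j)$, $m_{j2}=b_i\delta_{ij}$. The sum $\sum_iu_i$ is linear in the $\xi_{j2}$ alone, so its conditional mean given the data vanishes at every point. Hence $\E\,\widehat\nu(\sum_iu_i)=0$ for every estimator. By Lemma \ref{bayes},
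\[
\E\B(\widehat\nu;\sigma)\ge\frac1N\sum_i\E\sigma_i(u_i^c)\ge\frac{h^2}2\big[\gamma_1K_E'+\gamma_2(K_E+K_E')+o(1)\big].
\]
Subtract the second bound of the lemma, use \eqref{red}, and let $\varepsilon\to0$. The Bayes risk is at least $(\gamma_2K+o(1))h^2$. Finally let $a\to0$.
\end{proof}

\section{Computational Consequences}\label{sec:comp}
\subsection{Pixel Images}
The measures in \cite{HMZ} are finitely supported. Let $\mathsf p_S$ be a measurable map that moves each point by at most $\delta_S=o(h)$. Rounding to a regular grid of $M$ pixels has $\delta_S\asymp M^{-1/2}$, so it qualifies whenever $S\le M$.

\begin{theorem}\label{pixel}
The first limit in Theorem \ref{main} holds, with the same $K$, when $\mu_i$ is replaced by $(\mathsf p_S)_\#\mu_i$ both in the sampling and in the Fr\'echet functional and its minimum.
\end{theorem}

\begin{proof}
Obtain the new samples by rounding the old ones. Choose $t=t_S\to\infty$ with $t\delta_S=o(h)$. Apply \eqref{move} in both directions between a point $x_0$ and its rounding. For $\sigma\in\{\mu,\mu^r\}$ and all $\nu$, each of $\B(\nu;\sigma)$ and $\B(\nu;(\mathsf p_S)_\#\sigma)$ is at most $1+1/t$ times the sum of the other and
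\[
\frac1N\sum_i\sigma_i\big(\beta_i(\cdot,(1+t)\delta_S)\big).
\]
This term does not depend on $\nu$, and its mean is $o(h^2)$ by \eqref{osc}. Since $\E\min\B(\cdot\,;\mu^r)=O(h^2)$, admissibility is the same for the rounded and the original samples. Also $\min\B(\cdot\,;(\mathsf p_S)_\#\mu)=o(h^2)$. The claim follows from \eqref{red} and Theorem \ref{main}.
\end{proof}

\subsection{Uniform Barycenters}
The SUA-algorithm of \cite{HMZ} searches only among uniform measures on $S$ points. It was motivated by the conjecture that this class contains a barycenter, which Emami and Pass \cite{EP} disproved. The restriction nevertheless costs nothing at leading order.

\begin{theorem}\label{unif}
A minimiser of $F_r$ among the measures $S^{-1}\sum_{k=1}^S\delta_{y_k}$, $y_k\in\Y$, is admissible.
\end{theorem}

\begin{proof}
Condition on the samples and consider the tuple $(Y_0,X_1',\dots,X_N')$ of Step 1. Take dyadic grids of sides $\ell_k$ such that $n_k=S\ell_k^2$ satisfies $n_0\asymp(\log\log S)^2$ and $n_{k+1}\asymp\min(n_k^2,S)$, ending with the whole square. Map them to each $\Omega_i$. In total there are $\tau\le C\log\log S$ grids.

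By Carath\'eodory's theorem, we may replace the law of the tuple by a finitely supported law that preserves the mean of $\Phi$ and all probabilities $\mathbb P(X_i'\in Q)$. Multiply its weights by $S$. We round them to integers by the argument of Beck and Fiala \cite{BF}. Suppose $n$ weights are fractional; then $n\ge2$, as the total is an integer. Fewer than $n/2$ grid sets contain more than $2\tau$ of them. Hence there is a nonzero direction in the fractional weights that preserves the total and the masses of those sets. Move along it, with the sign that does not increase the mean of $\Phi$, until a weight becomes an integer. Repeating this gives $S$ tuples whose counts differ from $S\sigma_i^r(Q)$ by at most $2\tau$ in every grid set.

Apply \eqref{chain} with $\epsilon_k=C\tau/n_k$. The selected points $X_i'$ are within $W_\infty$-distance $C(\log\log S)^2/\sqrt S$ of $\sigma_i^r$. They can therefore be coupled to $\mu_i^r$ within distance $\omega_0(\tilde X_i)$. By Birkhoff's theorem, a permutation does so too. The uniform measure $\nu$ on the $S$ resulting centroids satisfies $\B(\nu;\mu^r)\le\E[\Phi\,|\,\text{samples}]$. Now compare \eqref{Phi} with $\E\min\B(\cdot\,;\mu^r)=(K'/2+o(1))h^2$, and let $\varepsilon\to0$.
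\end{proof}

\subsection{The Number of Repeats}
By Theorem \ref{main} with $R=1$, every single run has error $(K+o_P(1))h^2$, and so does the best of $R$ runs. The linear average is better by exactly the factor $R$. By Theorem \ref{minimax} with $RS$ draws, no other way of combining the runs improves on this uniformly over a neighbourhood.

Since $\log(RS)\sim\log S$, averaging $R$ problems of size $S$ is asymptotically as accurate as solving one problem of size $RS$. If the solver takes time $S^\alpha$ with $\alpha>1$, it is faster by the factor $R^{\alpha-1}$. The choice $R=1$ favoured in \cite{HMZ} is thus not asymptotically optimal. This does not contradict the experiment behind that choice, which used $M=100$ points on curves.

\section{Conclusion and Outlook}
In the plane, the error of the resampled barycenter is determined by the Hessians that convex potentials have almost everywhere. Singularities of the transport maps do not affect the leading term, and the constant in that term is also a lower bound for all estimators in the local minimax sense.

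The results have limits. Theorem \ref{main} holds for each fixed tuple of measures; we prove neither a rate for its remainder nor uniformity over $\mathcal U_\delta$. The leading term exceeds $1/S$ only by a logarithm, so convergence may be slow. It remains open how fast $R$ may grow with $S$ before \eqref{law} fails. In dimension three and higher the smallest scales dominate the matching cost, and the present linearisation does not determine the constant.

\appendix
\section{Auxiliary Proofs}
Bernstein's inequality gives, for each noise $\xi$, bounded $g$ and $p\ge2$,
\begin{equation}\label{bern}
\|\xi(g)\|_p\le C\Big(\sqrt{p/S}\,\|g\|_{L^2(\mu^*)}+(p/S)\sup|g|\Big).
\end{equation}
We first record two facts about linear statistics of the noises.

\medskip
\textbf{Fields.} Let $V(x)=\sum_{j,r}\xi_{jr}(g_{jr}(x,\cdot))$ for $x$ in a fixed disc or square. Suppose that, for $|x-x'|\le\ell$,
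\begin{equation}\label{kern}
|g_{jr}(x,z)|\le\frac L{\ell+|x-\mathsf tz|},\qquad|g_{jr}(x,z)-g_{jr}(x',z)|\le\frac{L|x-x'|^{3/4}}{(\ell+|x-\mathsf tz|)^{7/4}},
\end{equation}
where $\mathsf t$ is the identity, $T_i$ or $\Theta_i^{-1}T_i$. In each case $\mathsf t_\#\mu^*$ has a bounded density. The bounds \eqref{kern} hold whenever a kernel $k(x,x_0)$ with $|k|\le L/|x-x_0|$ and $|\nabla_xk|\le L/|x-x_0|^2$ is averaged in $x_0$ against a probability density at most $C\ell^{-2}$ supported within $C\ell$ of $\mathsf tz$. Uniformly in $x$, we then have
\begin{equation}\label{field}
\begin{gathered}
\|V(x)\|_4\le Lh,\qquad\|\osc_{B(x,C\ell)}V\|_4\le LS^{-1/2},\\
\mathbb P\big(\sup|V|>LS^{-1/2}\log S\big)=O(S^{-2}).
\end{gathered}
\end{equation}
Indeed, \eqref{bern} with $p=4$ gives the first bound, and also $\|V(x)-V(x')\|_4\le LS^{-1/2}(|x-x'|/\ell)^{3/4}$. Kolmogorov's criterion gives the second. For the third, take $p=\log S$ and a union bound over a grid of mesh $S^{-3}$. At points $x$ where the kernels are bounded by $L$, the first bound improves to $LS^{-1/2}$.

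\medskip
\textbf{Profiles.} Let $y\in E$ be a density point of $E$, and let $k_{jr}$ be smooth vector fields on $\R^2\setminus\{0\}$, homogeneous of degree $-1$. We say that $V=\sum\xi_{jr}(g_{jr})$ has \emph{profile} $(k_{jr})$ at $y$ if $|g_{jr}(z)|\le L_y/(\ell+|y-z|)$ for $\mu^*$-a.e.\ $z$, and
\[
g_{jr}(z)=\frac{k_{jr}(y-z)}{\rho(y)}+o\Big(\frac1{|y-z|}\Big)\quad\text{as }z\to y\text{ in }E\text{ with }|y-z|/\ell\to\infty .
\]
In that case
\begin{equation}\label{prof}
h^{-2}\,\E|V|_i^2\to\frac{2\pi}{\rho(y)}\sum_{j,r}\int_{\mathbb S}|k_{jr}|_i^2 .
\end{equation}
To see this, note that $S\,\E|V|_i^2=\sum\mu^*(|g_{jr}|_i^2)+O(1)$. Split each integral into $B(y,\ell)$ and $(1+o(1))\log_2\sqrt S$ dyadic annuli. Every piece contributes $O(1)$. An annulus of radius $s$ with $\ell\ll s\ll1$ contributes $\rho(y)^{-1}\log2\int_{\mathbb S}|k_{jr}|_i^2+o(1)$. This proves \eqref{prof}. In particular, two statistics with the same profile differ by $o(h)$ in $L^2$.

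\begin{proof}[Proof of Lemma \ref{dual}]
Replacing one sample point by an independent copy changes $\nabla u$ uniformly by at most $L/(S\ell)=o(S^{-1/2})$. The estimates below therefore hold conditionally on $X=x$ for both choices of $X$. Write $z=U_ix$.

(a) The field $\nabla u$ satisfies \eqref{kern}. Its profile at a density point $y$ of $E$ is $(\nabla\Gamma_{m_{jr}(y,\cdot)})$. The claims follow from \eqref{field}, \eqref{prof}, \eqref{planch} and dominated convergence. For $y\notin E$ we have $\nabla u(y)=O_P(S^{-1/2})$.

(b) Put $\varrho_n=2^{-n}\operatorname{diam}\Y$ and $\alpha_n=\varrho_n^{-1}\osc_{B(z,\varrho_n)}u$. By Morrey's inequality in $W^{1,4}$ and \eqref{field},
\[
\tau(x):=\sup_n\|\alpha_n\|_4\le Lh.
\]
We claim that $\tau(x)=O(S^{-1/2})$ uniformly for $x$ at a fixed positive distance from $E_i$. For such $x$ the point $z$ stays away from $E$, because $\partial\phi_i$ has closed graph and is single-valued on $E$. This settles small $\varrho_n$. For the other radii, note that the kernels of $u(y)-u(y')$ have $L^2$ norm at most $L|y-y'|^{3/4}$ and supremum at most $L|y-y'|/\ell$. By \eqref{bern} and Kolmogorov's criterion, the oscillation of $u$ on a fixed disc is $O(S^{-1/2})$ in $L^4$. This proves the claim.

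Let $s_n$ be the infimum of $D_i(y,x)/\varrho_n$ over $y\in\Y$ with $\varrho_n/2<|y-z|\le\varrho_n$. Then
\[
d_u(x)\le\sum_n\varrho_n(\alpha_n-s_n)_+=\int_0^\infty\sum_{n:\,s_n<s}\varrho_n1\{\alpha_n>s\}\,ds .
\]
Let $\mathsf H$ be the restriction of $\Delta\psi_i$ to $\R^2\setminus E_i$. If $s_n<s$, then \eqref{coer} at radius $4s$ and \eqref{osc} give
\[
s\varrho_n\le\beta_i(x,4s)\le Ls^2+C\mathsf H(B(x,8s)).
\]
So either $\varrho_n\le Ls$ or $\varrho_n\le C\mathsf H(B(x,8s))/s$. The terms of the first kind contribute at most $\sum_n\varrho_n(\alpha_n-\varrho_n/L)_+$. The $L^{4/3}$ norm of this sum is at most $L\sum_n\varrho_n\min(h,h^3/\varrho_n^2)\le Lh^2$.

For the terms of the second kind, use $\mathbb P(\alpha_n>s)\le\min(1,\tau(x)^4/s^4)$, sum the geometric series in $n$, and integrate over $x$. Their mean is at most
\[
C\int\!\int_{\Omega_i}\Psi\Big(\frac{|x-x_0|}{\tau(x)}\Big)dx\,d\mathsf H(x_0),\qquad\Psi(t)=\int_{t/8}^\infty\min(1,s^{-4})\frac{ds}s .
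\]
The inner integral is at most $Lh^2(1+|x_0|)^{-4}$. By the claim, it is $o(h^2)$ for each $x_0\notin E_i$. As $\psi_i$ is Lipschitz, $\mathsf H(B(0,s))\le Cs$, and dominated convergence shows that the mean is $o(h^2)$. This proves uniform integrability.

Now fix $x$ with $z$ regular. By \eqref{quad}, the probability that $\alpha_n>s_n$ for some $\varrho_n>\ell$ is $O((h/\ell)^4)=o(1)$. On $B(z,\ell)$ we have
\[
u(y)-u(z)=(\nabla u(z)+o_P(h))\cdot(y-z),\qquad D_i(y,x)=(\tfrac12+o(1))|A_i(y-z)|_i^2 .
\]
Optimising over $y$ gives the stated expansion of $d_u$.

(c) For $y\ne y'$, the components of $\nabla u(y)$ and $\nabla u(y')$ have covariances $O(1/S)$ and joint fourth cumulants $O(S^{-3}\ell^{-2})$. Hence $|\nabla u(y)|_i^2$ and $|\nabla u(y')|_i^2$ have covariance $o(h^4)$. By dominated convergence, the average of $(1_E|\nabla u|_i^2)\circ U_i$ under $\mu_i$ has variance $o(h^4)$. Replacing two sample points shows the same under $\mu_i^r$. By (a) and (b), both $\mu_i(d_u)/h^2$ and $\mu_i^r(d_u)/h^2$ converge in $L^1$ to $\int_E\av{|m|^2/2b_i}dy$.

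Finally, $\mu_i(u\circ U_i)=0$, whereas $\mu_i^r(u\circ U_i)=\xi_{ir}(u)$ is a degenerate bilinear statistic. Its kernels have a logarithmic singularity, so they are bounded in $L^2(\mu^*\otimes\mu^*)$, and their integrals in either variable are bounded. The off-diagonal part is therefore $O(1/S)$ in $L^2$. If $Z_1,\dots,Z_S$ are the atoms of $(U_i)_\#\mu_i^r$, the diagonal part is
\[
\frac{\log(1/\ell)}{2\pi S^2}\sum_{k=1}^S\frac{1_E(Z_k)\av{m_{ir}(Z_k,\cdot)}}{\rho(Z_k)}+O(1/S).
\]
The law of large numbers completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{primal}]
We drop the index $i$ from $\Omega,\Theta,\psi,f,T,U$ and $A$.

\textbf{Step 1: an adapted metric.} We construct a continuous field $\Sigma$ of positive definite matrices, with $\det\Sigma=1$ and $\Sigma=I$ near $\partial\Omega$, such that the measure $\mathsf H=\tr(\Sigma\nabla^2\psi)$ satisfies
\begin{equation}\label{Sigma}
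\mathsf H(O)\le C\sqrt\varepsilon,\qquad O=\Omega\setminus E_i .
\end{equation}
The set $O$ is open and $|O|\le\Lambda\varepsilon$. Choose $\chi_0\in C_c(O;[0,1])$ with $\int_O(1-\chi_0)\,d\Delta\psi\le\varepsilon$. Take $s<\dist(\operatorname{supp}\chi_0,O^c)$, and put $H=I+\nabla^2\psi*\eta_s$ and $\Sigma_1=\sqrt{\det H}\,H^{-1}$. The matrix $H$ is the derivative of the injective map $x+\nabla\psi*\eta_s$, which is bounded on $\Omega$ independently of $s$. Hence $\int_\Omega\det H\le C$, and
\[
\int\chi_0\tr\big((\Sigma_1*\eta_s)\nabla^2\psi\big)\le\int_O\tr(\Sigma_1H)=2\int_O\sqrt{\det H}\le C\sqrt\varepsilon .
\]
By concavity of $\sqrt{\det}$, the matrix $\Sigma_0=\chi_0\,\Sigma_1*\eta_s+(1-\chi_0)I$ has determinant at least one. So $\Sigma=\Sigma_0/\sqrt{\det\Sigma_0}$ satisfies \eqref{Sigma}.

Write $[e]_x^2=e\cdot\Sigma(x)^{-1}e$. Fix $\delta>0$ such that $E_i$ and $\{\Sigma\ne I\}$ are at distance more than $3\delta$ from $\partial\Omega$. Fix a smooth cutoff $\chi$ supported in $B(0,\delta)$, with $0\le\chi\le1$ and $\chi=1$ on $B(0,\delta/2)$.

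\textbf{Step 2: fluxes.} For $z\in E$ consider the following fields, with coefficients evaluated at $z$:
\[
k_j^0=\nabla\Gamma_{b_i(\delta_{ij}-w_j)},\qquad k_j^a=k_j^0+A\nabla\Gamma_{w_j},\qquad k_j^b=\delta_{ij}\nabla\Gamma_{b_i}.
\]
For each of them put $\tilde k_{j,z}(e)=k_j(A^{-1}e)/\det A$. The Fourier transform of $-\dv(A^{-1}\nabla\Gamma_m)$ is $m/b_i$, and that of $-\Delta\Gamma_m$ is $m$. Hence $-\dv\tilde k_{j,z}=\delta_{ij}\delta_0$ for $k^a$ and $k^b$, where $\delta_0$ is the Dirac mass. We extend these two families to $z\notin E$ by
\[
\tilde k_{j,z}(e)=-\delta_{ij}\frac e{2\pi[e]_{Tz}^2}\quad\text{if }\dist(Tz,\partial\Omega)>2\delta,
\]
which has the same divergence, and by zero otherwise.

Let $\kappa_z$ be $\mu_i$ conditioned on the cell of $Tz$. For either family define
\[
g_j^1(x,z)=\chi(x-Tz)\,(\tilde k_{j,z}*\kappa_z)(x).
\]
The remainder $\delta_{ij}(\kappa_z-\mu_i)+\dv g_j^1$ has mass zero. For large $S$ it is the sum of $\delta_{ij}1\{\dist(Tz,\partial\Omega)\le2\delta\}\kappa_z$ and a function on $\Omega$ bounded by $L$. Pull the remainder back by $\Theta$, and solve the Neumann problem for $-\Delta$ on the square with this source. Let $g_j^2(\cdot,z)$ be the gradient of the solution. By reflection, the Neumann Green function has gradient $O(1/|x-x_0|)$ and Hessian $O(1/|x-x_0|^2)$. So both $g^1$ and $g^2$ satisfy \eqref{kern}.

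For a vector field $V$ on the square put $\Theta_*V=(D\Theta\,V/|\det D\Theta|)\circ\Theta^{-1}$, extended by zero outside $\Omega$. Then, in distributions on $\R^2$,
\[
J^r=\sum_j\big(\xi_{jr}(g_j^1)+\Theta_*\xi_{jr}(g_j^2)\big)\qquad\text{satisfies}\qquad-\dv J^r=\sigma_i^r-\mu_i .
\]
Call the two versions $J^{a,r}$ and $J^{b,r}$. From $k^0$ we form the smooth field
\[
P^r(x)=\sum_j\int_E\chi(x-Tz)\,(\tilde k^0_{j,z}*\eta_\ell)(x-Tz)\,d\xi_{jr}(z).
\]
For part (a), start from $\varsigma_0=\mu_i$ and use $J=J^{a,r}$. For part (b), start from $\varsigma_0=\sigma_i^r$ and use
\[
J=-P^r+\frac1R\sum_{r'}\big(P^{r'}-J^{b,r'}\big).
\]
Put $\varsigma_t=\varsigma_0-t\dv J$. In part (a) we have $\varsigma_1=\sigma_i^r$. In part (b) the measures $\lambda_i^r:=\varsigma_1$ average to $\mu_i$.

\textbf{Step 3: the flow.} The statistics $\mu_i^r(Q)/\mu_i(Q)-1$ and $\dv P^r(x)$ have kernels with $L^2$ norm at most $L/\ell$ and supremum at most $L/\ell^2$. By the union bound used for \eqref{field}, they are uniformly $O(\log^{-3/2}S)$ with probability $1-O(S^{-2})$. With the same probability, $\sup|J|=o(\ell)$. On this event $\varsigma_t=(1+o(1))f$ uniformly.

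The curve $\varsigma_t$ solves the continuity equation with the bounded velocity $J/\varsigma_t$. The superposition principle \cite[Theorem 8.2.1]{AGS} provides a random absolutely continuous path with $X_t\sim\varsigma_t$ and $\dot X_t=(J/\varsigma_t)(X_t)$. Set $\tilde X=X_0$ and $X'=X_1$. The path stays within $\ell$ of $\tilde X$. The conditional law of $\tilde X$ is at most $2\mu_i$, so bounds at deterministic points transfer to $\tilde X$.

All $X_t$ have bounded densities. Approximating $f$ in $L^1$ by continuous functions therefore gives $\int_0^1|f(X_t)-f(\tilde X)|\,dt=o_P(1)$. Near $E_i$ the kernels $g^2$ are bounded. Let $J^1$ be $J$ without the terms in $g^2$. By \eqref{field},
\[
e=J^1(\tilde X)/f(\tilde X)+o_P(h)\quad\text{on }\{\tilde X\in E_i\}.
\]
Let $y$ be a density point of $E$. Since $U$ is bounded and differentiable at $Ty$, we have $|y-z|\le L_y|Ty-Tz|$ for all regular $z$. Moreover $Ty-Tz=A(y)(y-z)+o(|y-z|)$ and $f(Ty)\det A(y)=\rho(y)$. It follows that $J^1(Ty)/f(Ty)$ has the same profile as $(\nabla u_i^r+A\nabla u_0^r)(y)$ in part (a), and as $-(\nabla u_i^r+\nabla v_i)(y)$ in part (b). This proves both expansions of $e$.

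\textbf{Step 4: the interior cost.} Define
\[
\omega(x)=2\Lambda\operatorname*{ess\,sup}_{x'\in B(x,\ell)}[J(x')]_x+L\omega_0(x).
\]
Every point at which we must bound $\Br_i(\tilde X,\cdot)$ lies in the ellipse $[\,\cdot-\tilde X]_{\tilde X}\le\omega(\tilde X)$. On our event $\omega\le L\ell$. By \eqref{field} and \eqref{om0}, $\|\omega(x)\|_4\le Lh$ everywhere.

On each compact subset of $\overline\Omega\setminus E_i$ we claim the stronger bound
\begin{equation}\label{univ}
\|\omega(x)\|_4\le Ch\quad\text{for large }S,
\end{equation}
with $C$ independent of $E$ and $\Sigma$. There, sources $z\in E$ have bounded kernels. For the other sources, $[g_j^1(x,z)]_x\le C/[x-Tz]_x$ whenever $L\ell\le|x-Tz|\le1/L$. As $\det\Sigma=1$, the squared $L^2$ norm of $[g_j^1(x,\cdot)]_x$ is at most $C\log S+O(1)$. The same bound holds for $g^2$ within $3\delta$ of the boundary, where $\Sigma=I$, and $g^2$ is bounded elsewhere. Now \eqref{bern} and the oscillation bound in \eqref{field} give \eqref{univ}.

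Suppose that $x=\tilde X$ has $\dist(x,\partial\Omega)>3\omega(x)$. For large $S$, the ellipse $\mathcal O_x=\{[\,\cdot-x]_x\le2\omega(x)\}$ lies in $\Omega$. Apply \eqref{osc} after the linear change of variables $\Sigma(x)^{1/2}$. By uniform continuity of $\Sigma$, the quantity to be bounded is at most $C\mathsf H(\mathcal O_x)$. The contribution of $\mathsf H|_{E_i}$ is at most
\[
\beta'=L\,\omega(x)^2\,1\{\dist(x,E_i)\le L\ell\},
\]
which has the required properties. By Fubini's theorem and Markov's inequality, the contribution of $\mathsf H|_O$ has mean at most
\[
C\int_O\ \sup_{|x-x_0|\le L\ell}\|\omega(x)\|_4^2\ d\mathsf H(x_0).
\]
By \eqref{univ}, \eqref{Sigma} and dominated convergence, this is at most $(C\sqrt\varepsilon+o(1))h^2$. We include it in $\beta''$.

\textbf{Step 5: the boundary.} It remains to treat $\beta_\partial(\tilde X,\omega(\tilde X))$, where
\[
\beta_\partial(x,s)=1\{\dist(x,\partial\Omega)\le3s\}\sup\{\Br_i(x,x'):x'\in\overline\Omega,\ |x'-x|\le s\}.
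\]
Choose $O(1/s)$ sets $Q\subset\Omega$ along the boundary, with bounded overlap, each the image under $\Theta$ of an open square of side $Cs$. We can arrange that every set in this supremum lies in some $\overline Q$. Let $U_Q$ be the mean of $U$ on $Q$, and put $\epsilon_Q=\Delta\psi(Q)/s$. Poincar\'e's inequality for functions of bounded variation gives $s^{-2}\int_Q|U-U_Q|\le C\epsilon_Q$. As $U$ is bounded, Morrey's inequality then gives $\osc_Q(\psi-U_Q\cdot x)\le Cs\epsilon_Q^{1/4}$. Both inequalities transfer from the square through $\Theta$. By H\"older's inequality,
\[
\int_\Omega\beta_\partial(x,s)\,dx\le Cs^3\sum_Q\epsilon_Q^{1/4}\le Cs^2\,\Delta\psi\big(\{x\in\Omega:\dist(x,\partial\Omega)\le Cs\}\big)^{1/4}=o(s^2),
\]
because $\Omega$ is open. Split according to the dyadic size of $\omega(x)/h$ and use the fourth moment bound. This gives $\E\beta_\partial(\tilde X,\omega(\tilde X))=o(h^2)$, and we add this term to $\beta''$.

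Finally, the event in \eqref{bdry} places $\tilde X$ within $C\ell$ of $\partial\Omega$, where $|e|\le\omega$ and \eqref{univ} holds. By H\"older's and Markov's inequalities, the expectation in \eqref{bdry} is, for large $S$, at most
\[
Ch\int_\Omega\min\big\{1,(th/\dist(x,\partial\Omega))^3\big\}\,dx\le Cth^2 .
\]
Here we used that a boundary layer of width $s$ has area at most $Cs$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bayes}]
Constants may now depend on $a$. Write $\pi_Q=\mathsf g_Q/\sum_{Q'}\mathsf g_{Q'}$ with independent gamma variables $\mathsf g_Q$. Their sum is independent of $(\pi_Q)$ and has mean $aS$. If $\sum\mu_i(Q)g_Q=0$, it follows that
\[
\Big\|\sum\pi_Qg_Q\Big\|_p\le\frac1{aS}\Big\|\sum\mathsf g_Qg_Q\Big\|_p .
\]
Bernstein's inequality for gamma variables now gives \eqref{bern} for $\xi_i$, and Jensen's inequality gives it for $\xi_{i1}$ and $\xi_{i2}$. Hence \eqref{field} holds. Also $d\sigma_i/d\mu_i=1+o(1)$ uniformly, with probability $1-O(S^{-2})$.

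Let $\Pi_j$ be conditional expectation under $\mu^*$ given the cell of $T_jz$. The $2N$ noises are uncorrelated, and the Dirichlet--multinomial moment formulas give
\begin{equation}\label{cov}
\operatorname{Var}\xi_{jr}(g)=\frac{a\gamma_r}{aS+1}\operatorname{Var}_{\mu^*}(\Pi_jg).
\end{equation}
Suppose a kernel $g$ has profile $k$ at $y$. Fix a point $x_Q$ in each cell. The kernel
\[
g_0(z)=\rho(y)^{-1}k\big(A_j(y)^{-1}(T_jy-x_Q)\big)1\{|T_jy-x_Q|\ge\ell\},\qquad T_jz\in Q,
\]
has the same profile and is constant on cells. By the proof of \eqref{prof}, $\mu^*(|g-\Pi_jg|^2)\le\mu^*(|g-g_0|^2)=o(\log S)$. So \eqref{prof} holds with the additional weights $\gamma_r$.

For $X$ independent of the noises, the proofs of Lemma \ref{dual}(a) and (b) used only \eqref{bern}, \eqref{field} and \eqref{prof}. They therefore give
\[
\limsup h^{-2}\E\sigma_i(d_u)\le\lim h^{-2}\E\mu_i(d_u)=\sum_{j,r}\gamma_r\int_E\av{m_{jr}^2/2b_i}dy .
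\]
The exceptional event is negligible here because $|u|\le L\log S$.

Next, let $g_{ir}(y,z)$ be the kernel of $\xi_{ir}$ in \eqref{pot}. Let $Z\sim\mu^*$, and let $Z'$ be a conditionally independent copy given the cell of $T_iZ$. By \eqref{cov},
\[
\E\sigma_i(u\circ U_i)=\E\xi_i(u)=\sum_r\frac{a\gamma_r}{aS+1}\big(\E g_{ir}(Z',Z)+O(1)\big).
\]
For regular $Z$ we have $|Z'-Z|\le L_Z\ell$. Thus $g_{ir}(Z',Z)/\log(1/\ell)$ converges boundedly to $1_E(Z)\av{m_{ir}(Z,\cdot)}/(2\pi\rho(Z))$. Subtracting the bound for $d_u$ proves the first inequality.

The proof of Lemma \ref{primal}(a) used the same three estimates, together with $\int\kappa_z\,d\xi_i(z)=\sigma_i-\mu_i$, which holds here as well. It therefore applies to the noises $\xi_j$, whose weight in \eqref{prof} is $\gamma_1+\gamma_2$, with $\omega_0=0$. The derivation of \eqref{Phi} now gives the second inequality as $\varepsilon\to0$.
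\end{proof}

\end{document}
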